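\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{A}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\og}{\mathbf{g}}
\newcommand{\tg}{\tilde{\mathbf{g}}}
\newcommand{\sdp}{\sigma_{\mathrm{DP}}}
\newcommand{\ssgd}{\sigma_{\mathrm{SGD}}}

\title{DiSK in Three Inequalities: A Simplified Convergence Proof for the Kalman-Filtered Private Optimizer}
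\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private (DP) optimizers add noise to their gradients, and the DiSK optimizer of Zhang et al.\ suppresses this noise with a constant-gain Kalman filter. Its main theorem bounds the average squared gradient norm on smooth non-convex problems, with explicit constants in the step size, the gain $\kappa$, and the finite-difference parameter $\gamma$. The original proof expands a five-term error recursion and then builds a Lyapunov function. We give a shorter proof. Once the conditional mean and variance of the filter error are bounded, the theorem is a weighted sum of three linear inequalities between the total squared norms of the gradient, the filter output, and the filter error. The proof covers all admissible parameters and loses nothing in the constants. It also accounts for the bias when $\gamma\ne-1$ and for active clipping, which the original argument leaves out. Like that argument, it starts the filter at zero. For the other initialization in the original paper, we show that the initial-error term has to change and give a valid replacement.
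\end{abstract}

\section{Introduction}\label{sec:intro}

The standard way to train a model under differential privacy is DPSGD \citep{abadi2016}, which clips each per-sample gradient and perturbs the average with Gaussian noise. In high dimension the noise can dominate the gradient. \citet{zhang2025} proposed DiSK to reduce its effect. DiSK predicts the current gradient from the previous estimate and a finite difference, and then blends the prediction with a new noisy observation.

The main theoretical result on DiSK is a convergence bound \citep[Theorem~2]{zhang2025}, from which the rate and the privacy-utility bound of that paper are derived. Its proof writes the filter error as a sum of five vectors, treats the six inner products that remain after squaring, and estimates three auxiliary terms. It then feeds the resulting recursion into a Lyapunov function whose decrease involves the gradients at two different times. The constants that come out are long, and their role is hard to see. We show that they encode a single multiplier in a sum of three inequalities.

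\subsection{Contributions}
Our approach is to sum over time first and to keep the size of the filter output as an unknown of its own.
\begin{itemize}
\item {\bf Simplified Proof:} We prove the convergence theorem from a descent inequality, a tracking inequality, and an alignment inequality. A mean-variance decomposition replaces the five-term expansion, and no Lyapunov function is needed. Appendix~\ref{app:proof} contains the whole argument and uses only elementary facts.
\item {\bf Bias and Clipping:} Clipping is a projection, and it fixes the two vectors with which we compare the DiSK update. One estimate therefore covers every $\gamma\neq0$, whether or not clipping is active.
\item {\bf Constants:} The factor $2+\abs{1+\gamma}$ on the sampling variance becomes $2$, and the constant $8$ in the tuned rate becomes $5$. All other constants are unchanged.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

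\subsection{Problem Definition \& Notations}
The objective is the empirical risk $F(\xx)=\frac1N\sum_{\xi\in\mathcal D}f(\xx;\xi)$ over $\xx\in\R^d$, where $\mathcal D$ has $N$ samples and $F^\star=\inf F>-\infty$. We write $\E_\xi$ for the average over $\mathcal D$ and $\E_t$ for the expectation given the history before iteration $t$. The map $\clip(\zz,C)=\min\{1,C/\norm{\zz}\}\,\zz$ is the Euclidean projection onto the ball of radius $C$, so it is $1$-Lipschitz.

\subsection{The DiSK optimizer}
Fix a step size $\eta>0$, a gain $\kappa\in(0,1]$, and $\gamma\ne0$. With SGD as the base optimizer, which is the case analyzed by \citet{zhang2025}, iteration $t\geq0$ of DiSK is
\begin{equation}\label{eq:disk}
\begin{aligned}
\og_t&=\frac1B\sum_{\xi\in\mathcal B_t}\clip\Big(\frac{1-\kappa}{\kappa\gamma}\nabla f(\xx_t+\gamma\dd_{t-1};\xi)+\Big(1-\frac{1-\kappa}{\kappa\gamma}\Big)\nabla f(\xx_t;\xi),\,C\Big)+\ww_t,\\
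\tg_t&=(1-\kappa)\tg_{t-1}+\kappa\og_t,\qquad \dd_t=-\eta\tg_t,\qquad \xx_{t+1}=\xx_t+\dd_t.
\end{aligned}
\end{equation}
The minibatch $\mathcal B_t$ consists of $B$ uniform samples, drawn with or without replacement, and $\ww_t\sim\mathcal N(0,\sdp^2\mathbf I_d)$. They are independent of each other and of the past. We start from $\tg_{-1}=\dd_{-1}=0$ and set $\xx_{-1}=\xx_0$. The original proof also starts the filter at zero. The original pseudocode sets $\tg_{-1}=\og_0$ instead, and Appendix~\ref{app:init} treats that choice.

\subsection{Related Works}
{\bf Filters in DP optimization:} DiSK follows the low-pass filtering method of \citet{zhang2024}. It has since been combined with spectral filtering \citep{shin2025}, and its two-point observation has been paired with a second-order filter \citep{dm2026}. We know of no proof of its convergence theorem other than the original one.

{\bf Momentum-based variance reduction:} As \citet{zhang2025} observe, DiSK with $\gamma=-1$ and no privatization is STORM \citep{cutkosky2019}. The argument closest to ours is the analysis of STORM by \citet{liu2020}, who add a summed descent inequality to a summed error recursion without a Lyapunov function. Our descent inequality is theirs, and it is also the key lemma for PAGE \citep{li2021}. Our tracking inequality extends their recursion to a biased correction. These two inequalities suffice for Corollary~\ref{cor:rate} but not for Theorem~\ref{thm:main}: at $\kappa=1$, their noise term does not vanish as $\eta\to0$. The alignment inequality is what we add to close this gap.

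{\bf Biased and clipped corrections:} Splitting a momentum correction into conditional bias and variance is standard; see \citet{chayti2026} for a recent instance. So is the use of clipping as a projection, and \citet{tran2022} analyze a clipped, Hessian-corrected momentum. From \citet{zhang2025} we keep the comparison of a general $\gamma$ with $\gamma=-1$ and the weight $\kappa\abs{1+\gamma}$ in Young's inequality. Every estimate we use is proved below.

\section{Theoretical analysis}\label{sec:theory}
We work under the three assumptions of \citet{zhang2025}. Each is required for all $\xx,\yy\in\R^d$ and $\xi\in\mathcal D$.
\begin{assumption}[Smoothness]\label{as:smooth}
$\norm{\nabla f(\xx;\xi)-\nabla f(\yy;\xi)}\le L\norm{\xx-\yy}$, where $L>0$.
\end{assumption}
\begin{assumption}[Bounded Variance]\label{as:var}
$\E_\xi\norm{\nabla f(\xx;\xi)-\nabla F(\xx)}^2\le\ssgd^2$.
\end{assumption}
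\begin{assumption}[Bounded Gradient]\label{as:bg}
$\norm{\nabla f(\xx;\xi)}\le G$.
\end{assumption}

\subsection{Convergence analysis}
\begin{theorem}\label{thm:main}
Suppose A\ref{as:smooth}--A\ref{as:bg} hold and $C\ge(1+\frac{2(1-\kappa)}{\kappa})G$. Define
\begin{align*}
M_\gamma&=1+4(2+1/\kappa+\abs{1+\gamma})/\gamma^2,\\
\rho&=(1-\kappa)^2\big(1+4\eta^2L^2+\abs{1+\gamma}(\kappa+2\eta^2L^2M_\gamma)\big),\\
M_1&=1+\kappa-2\eta L-4(\beta+\eta^2L)(1-\kappa)^2L^2\eta\,(2+\abs{1+\gamma}M_\gamma),
\end{align*}
and let the parameters and the constant $\beta$ satisfy
\begin{equation}\label{eq:cond}
\rho<1,\qquad \beta\ge\frac{\eta(1-\kappa)/2+\eta^2L\rho}{1-\rho},\qquad M_1>0.
\end{equation}
Then, for every $T\ge1$, the iterates of \eqref{eq:disk} satisfy
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^T\E\norm{\nabla F(\xx_t)}^2\le\frac{2(F(\xx_0)+\beta\norm{\nabla F(\xx_0)}^2-F^\star)}{M_1\eta T}+\frac{2(\beta+\eta^2L)\kappa^2}{M_1\eta}\Big(\frac{2\ssgd^2}{B}+d\sdp^2\Big).
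\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:proof}. This is Theorem~2 of \citet{zhang2025}, with $2\ssgd^2$ in place of the larger $(2+\abs{1+\gamma})\ssgd^2$. The condition $\rho<1$ is their lower bound on $\kappa$, and the requirements on $\beta$ and $M_1$ are theirs. Their upper bound on $\eta$ follows from $M_1>0$, so we omit it. As in their statement, the sum has $T+1$ terms.

{\bf Structure of the proof:} Smoothness bounds the gradients by the filter error, minus a multiple of the filter output (\emph{descent}). The filter bounds its error by its output and the noise (\emph{tracking}). Finally, the error cannot cancel the gradient, since only a fraction $1-\kappa$ of it is carried over from one step to the next. This bounds the output from below (\emph{alignment}). Adding the three inequalities eliminates both the error and the output.

With the parameters of \citet[Corollary~1]{zhang2025}, the first two inequalities already give the tuned rate.
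\begin{corollary}\label{cor:rate}
Suppose A\ref{as:smooth}--A\ref{as:bg} hold, $\nabla F(\xx_0)\ne0$, and $\sdp>0$. Let $M_\kappa=\frac{\norm{\nabla F(\xx_0)}^2}{2L(F(\xx_0)-F^\star)}\le1$. Choose $\gamma=-1$, $C$ as in Theorem~\ref{thm:main}, and
\[
\kappa=\frac{\norm{\nabla F(\xx_0)}}{\sqrt{Td\sdp^2}},\quad \eta=\frac{\kappa}{M_\kappa L},\quad B\ge\frac{2\ssgd^2}{d\sdp^2},\quad T\ge\frac{(2+4/M_\kappa-M_\kappa)^2\norm{\nabla F(\xx_0)}^2}{M_\kappa^2\,d\sdp^2}.
\]
Then
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=0}^T\E\norm{\nabla F(\xx_t)}^2\le5\sqrt{\frac{M_\kappa L(F(\xx_0)-F^\star)d\sdp^2}{T}}.
\end{equation}
\end{corollary}
Expanding the square recovers the original lower bound on $T$. Under that bound, the minimum that defines the original step size equals the $\eta$ above.

\subsection{Privacy-utility trade-off}
Following \citet{abadi2016}, \citet{zhang2025} calibrate the noise as $\sdp^2=vC^2T\ln(1/\delta)/(N\epsilon)^2$ with a constant $v$. Whenever the conditions of Corollary~\ref{cor:rate} hold at this noise level, the right side of \eqref{eq:rate} equals
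\[
\frac{5C\sqrt{vM_\kappa L(F(\xx_0)-F^\star)\,d\ln(1/\delta)}}{N\epsilon},
\]
which has the form of their trade-off. We do not revisit the privacy accounting. Since the required $C$ grows like $1/\kappa$, we also make no comparison with DPSGD at equal privacy.

\appendix

\section{Proof for Section~\ref{sec:theory}}\label{app:proof}
Besides Young's inequality $2yz\le\alpha y^2+z^2/\alpha$ for $\alpha>0$, we need two standard consequences of A\ref{as:smooth}:
\begin{align}
F(\yy)&\le F(\xx)+\lin{\nabla F(\xx),\yy-\xx}+\tfrac L2\norm{\yy-\xx}^2,\label{eq:smooth}\\
F^\star&\le F(\xx)-\tfrac1{2L}\norm{\nabla F(\xx)}^2.\label{eq:gap}
\end{align}
The second follows from the first with $\yy=\xx-\nabla F(\xx)/L$. We abbreviate
\[
a=1-\kappa,\qquad s=\abs{1+\gamma},\qquad \ell=\eta L,\qquad V=2\ssgd^2/B+d\sdp^2,
\]
and denote the filter error by $\ee_t=\tg_t-\nabla F(\xx_t)$. The following lemma is all that we need to know about the filter.

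\begin{lemma}\label{le:filter}
Suppose A\ref{as:smooth}--A\ref{as:bg} hold and $C\ge(1+2a/\kappa)G$. For $t\geq0$, let $r_t=a\ell\norm{\tg_{t-1}}$. Then
\[
\E_t\ee_t=a\ee_{t-1}+\bb_t\ \text{ with }\ \norm{\bb_t}\le2r_t\min\{1,s/\abs{\gamma}\},\qquad \E_t\norm{\ee_t-\E_t\ee_t}^2\le2r_t^2+\kappa^2V.
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{le:filter}}
Fix a sample $\xi$ and drop it from the notation. Let $\hh_\gamma=\frac a\gamma\big(\nabla f(\xx_t+\gamma\dd_{t-1})-\nabla f(\xx_t)\big)$, so that $\hh_{-1}=a(\nabla f(\xx_t)-\nabla f(\xx_{t-1}))$. Define $\uu$ by writing the summand in \eqref{eq:disk} as
\[
\clip\big(\nabla f(\xx_t)+\hh_\gamma/\kappa,\,C\big)=\nabla f(\xx_t)+\uu/\kappa.
\]
By A\ref{as:bg} and the choice of $C$, clipping fixes both $\nabla f(\xx_t)$ and $\nabla f(\xx_t)+\hh_{-1}/\kappa$. Since clipping is $1$-Lipschitz,
\begin{equation}\label{eq:u}
\norm{\uu}\le\norm{\hh_\gamma}\stackrel{(a)}{\le}r_t,\qquad \norm{\uu-\hh_{-1}}\le\norm{\hh_\gamma-\hh_{-1}}\stackrel{(b)}{\le}2r_t\min\{1,s/\abs\gamma\},
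\end{equation}
where $(a)$ is A\ref{as:smooth} and holds for every $\gamma\neq0$. The first bound in $(b)$ follows from $(a)$. The second follows from
\[
\gamma(\hh_\gamma-\hh_{-1})=a\big(\nabla f(\xx_{t-1}+(1+\gamma)\dd_{t-1})-\nabla f(\xx_{t-1})\big)-(1+\gamma)\hh_{-1},
\]
in which both terms have norm at most $sr_t$.

The update now reads $\tg_t=a\tg_{t-1}+\frac1B\sum_{\xi\in\mathcal B_t}(\kappa\nabla f(\xx_t)+\uu)+\kappa\ww_t$. Hence
\[
\E_t\ee_t=a\tg_{t-1}-a\nabla F(\xx_t)+\E_\xi\uu=a\ee_{t-1}+\E_\xi[\uu-\hh_{-1}],
\]
and \eqref{eq:u} bounds the last term. By A\ref{as:var} and \eqref{eq:u}, the conditional variance is at most
\[
\tfrac1B\E_\xi\norm{\kappa(\nabla f(\xx_t)-\nabla F(\xx_t))+\uu}^2+\kappa^2d\sdp^2\le2r_t^2+\kappa^2V.
\]
This proves the lemma.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}
Define the three sums
\[
X=\sum_{t=0}^{T-1}\E\norm{\nabla F(\xx_t)}^2,\qquad Y=\sum_{t=0}^{T-1}\E\norm{\tg_t}^2,\qquad Z=\sum_{t=0}^{T-1}\E\norm{\ee_t}^2,
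\]
and the boundary terms $X_T=\E\norm{\nabla F(\xx_T)}^2$ and $Z_0=\norm{\ee_{-1}}^2=\norm{\nabla F(\xx_0)}^2$. All are finite, because the gradients are bounded and the noise is Gaussian.

{\bf Step 1 (Descent).} Apply \eqref{eq:smooth} to $\xx_{t+1}=\xx_t-\eta\tg_t$ and use $2\lin{\nabla F(\xx_t),\tg_t}=\norm{\nabla F(\xx_t)}^2+\norm{\tg_t}^2-\norm{\ee_t}^2$. This gives
\[
\norm{\nabla F(\xx_t)}^2+(1-\ell)\norm{\tg_t}^2-\norm{\ee_t}^2\le\tfrac2\eta\big(F(\xx_t)-F(\xx_{t+1})\big).
\]
Summing over $t$ and using \eqref{eq:gap} at $\xx_T$, we get
\begin{equation}\label{eq:descent}
X+X_T/\ell+(1-\ell)Y-Z\le\tfrac2\eta(F(\xx_0)-F^\star).
\end{equation}

{\bf Step 2 (Tracking).} Let $q=a^2(1+\kappa s)$ and $c=a^2\ell^2(2+sM_\gamma)$. Then
\[
\E_t\norm{\ee_t}^2\stackrel{(a)}{\le}\Big(a\norm{\ee_{t-1}}+s\frac{2r_t}{\abs\gamma}\Big)^2+2r_t^2+\kappa^2V\stackrel{(b)}{\le}q\norm{\ee_{t-1}}^2+c\norm{\tg_{t-1}}^2+\kappa^2V,
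\]
where $(a)$ adds the squared mean and the variance from Lemma~\ref{le:filter}, and $(b)$ uses $(y+sz)^2\le(1+\kappa s)y^2+s(s+1/\kappa)z^2$ and $4(s+1/\kappa)/\gamma^2\le M_\gamma$. Summing over $t$, with $\tg_{-1}=0$, we get
\begin{equation}\label{eq:track}
(1-q)Z-cY\le qZ_0+\kappa^2VT.
\end{equation}

{\bf Step 3 (Alignment).} We claim that for every $\mu\in[\ell,1]$,
\begin{equation}\label{eq:align}
(\kappa-2\mu)(X+Z)-(1-\mu)Y\le aZ_0.
\end{equation}
Write $S=X+Z$. If $Y\ge\kappa S$, the left side is at most $\mu(\kappa-2)S\le0$. If $Y<\kappa S$, then
\begin{align*}
S-Y&\stackrel{(a)}{=}-2\sum_{t=0}^{T-1}\E\lin{\nabla F(\xx_t),a\ee_{t-1}+\bb_t}\\
&\stackrel{(b)}{\le}a(S+Z_0)+a\ell(X+4Y)\stackrel{(c)}{\le}a(S+Z_0)+\mu(a+1)S,
\end{align*}
where $(a)$ expands $\norm{\tg_t}^2=\norm{\nabla F(\xx_t)+\ee_t}^2$ and replaces $\ee_t$ by $\E_t\ee_t$ in the inner product; $(b)$ applies Young's inequality to both terms, with $\norm{\bb_t}\le2a\ell\norm{\tg_{t-1}}$; and $(c)$ uses $\ell\le\mu$, $X\le S$, and $4aY\le4\kappa(1-\kappa)S\le S$. Adding $\mu Y\le\mu\kappa S$ and recalling that $a+\kappa=1$ gives \eqref{eq:align}.

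{\bf Step 4 (Summation).} Set $\lambda=2\beta/\eta+2\ell>0$ and $\mu=\ell+\lambda c$. By definition $M_1=1+\kappa-2\mu$, so $M_1>0$ gives $\mu\in[\ell,1]$. The condition on $\beta$ in \eqref{eq:cond} says that $\lambda(1-\rho)\ge a+2\ell$. Since $\rho=q+2c$, this is the same as
\begin{equation}\label{eq:lambda}
\lambda(1-q)\ge a+2\mu.
\end{equation}
Add \eqref{eq:descent}, $\lambda$ times \eqref{eq:track}, and \eqref{eq:align}. The terms in $Y$ cancel, leaving
\[
M_1X+X_T/\ell+\big(\lambda(1-q)-a-2\mu\big)Z\le\tfrac2\eta(F(\xx_0)-F^\star)+(\lambda q+a)Z_0+\lambda\kappa^2VT.
\]
By \eqref{eq:lambda}, the coefficient of $Z$ is nonnegative and $\lambda q+a\le\lambda-2\ell=2\beta/\eta$. Also $1/\ell\ge2-\ell\ge M_1$. Therefore
\[
M_1(X+X_T)\le\tfrac2\eta\big(F(\xx_0)+\beta Z_0-F^\star\big)+\lambda\kappa^2VT.
\]
Dividing by $M_1T$ gives \eqref{eq:main} and proves the theorem.

\subsection{Proof of Corollary~\ref{cor:rate}}
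Steps 1 and 2 do not use \eqref{eq:cond}. The bound on $T$ gives $\ell=\kappa/M_\kappa\le(2+4/M_\kappa-M_\kappa)^{-1}\le(1+1/M_\kappa)^{-1}$. Hence $\kappa\le\ell\le1$ and $\ell^2/\kappa=\ell/M_\kappa\le1-\ell$. For $\gamma=-1$ we have $q=a^2$, $c=2a^2\ell^2$, and $1-q=\kappa(1+a)\ge\kappa\max\{1,2a^2\}$. So \eqref{eq:track} yields
\[
Z\le(1-\ell)Y+Z_0/(2\kappa)+\kappa VT.
\]
Insert this into \eqref{eq:descent}, and note that $\frac2\eta(F(\xx_0)-F^\star)=Z_0/\kappa$ and $V\le2d\sdp^2$. Then
\[
X+X_T\le\frac{3Z_0}{2\kappa}+2\kappa Td\sdp^2=\frac72\sqrt{Z_0Td\sdp^2}.
\]
Since $Z_0=2M_\kappa L(F(\xx_0)-F^\star)$ and $7/\sqrt2<5$, we obtain \eqref{eq:rate}.

\section{Additional discussion}
Nothing in this section is needed for the proofs above.

\subsection{Bias and clipping in the original proof}
The descent step of \citet[Appendix~B.2]{zhang2025} uses the identity $\E_t\ee_t=a\ee_{t-1}$, that is, $\bb_t=0$. This is correct for $\gamma=-1$, but it fails in general for other $\gamma$ when $F$ is not quadratic. That proof also treats clipping as inactive, which the stated threshold does not guarantee when $\abs\gamma$ is small. In our proof both effects are contained in $\bb_t$, and Steps 2 and 3 show that the original constants absorb them.

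\subsection{Initialization}\label{app:init}
Algorithm~3 of \citet{zhang2025} is printed with $\tg_{-1}=\og_0$ and $\dd_{-1}=0$, so that $\tg_0=\og_0$. This differs from the zero initialization only when $\kappa<1$.

{\bf The bound for this initialization:} Theorem~\ref{thm:main} holds with $\beta\norm{\nabla F(\xx_0)}^2$ replaced by $\beta\frac{1+\kappa}{1-\kappa}V$. Indeed, Lemma~\ref{le:filter} is unchanged for $t\ge1$. Redefine $Z_0=\frac{1+\kappa}{1-\kappa}V$. At $t=0$ we have $\E\ee_0=0$ and $\E\norm{\ee_0}^2\le V\le qZ_0+\kappa^2V$. So \eqref{eq:descent}, \eqref{eq:track}, and \eqref{eq:align} remain valid, and Step 4 applies as before.

{\bf A change is necessary:} Take $d=N=B=1$ and $F(x)=1-\cos x$, so that $L=G=1$ and $\ssgd=0$. Let $x_0=0$, $\sdp=1$, $\gamma=-1$, $T=7$, and $\kappa=8\eta^2$, and take the smallest admissible $\beta$. As $\eta\to0$, we have $1-\rho\sim12\eta^2$, $\beta\sim1/(24\eta)$, and $M_1\to2/3$. Thus \eqref{eq:cond} holds for small $\eta$, and the right side of \eqref{eq:main} is asymptotic to $8\eta^2$.

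With $\tilde g_0=g_0$, the iteration is $x_{t+1}=x_t-\eta(\sin x_t+e_t)$, where $e_0=w_0$ and $e_t=ae_{t-1}+\kappa w_t$. Hence $x_t/\eta\to-tw_0$, with $\abs{x_t}/\eta\le t(1+\sum_{i<t}\abs{w_i})$. By dominated convergence, the left side of \eqref{eq:main} is asymptotic to $\frac{\eta^2}{7}\sum_{t=0}^7t^2=20\eta^2$. The original bound is therefore false for the printed initialization, and it must be read with the zero initialization that its proof uses.

\end{document}
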